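# Product Form and Variance Propagation in Multi-Scale Heavy Traffic for Networks of Exponential or Autonomous Servers with Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods replace a queueing network by independent stations linked through variability parameters. We derive such a decomposition for networks with abandonment and prove that it is asymptotically exact. The networks have single-server first-come-first-served stations, Markovian routing that may contain cycles, general patience distributions, and finite-state Markovian arrival processes. Service is exponential or, more generally, autonomous: completions follow a finite-state Markovian clock that keeps running when the station is empty. Each station is critically loaded on its own scale, the scales separate at arbitrary rates, and the primitive covariance matrix is nondegenerate.

We show that the scaled stationary queue lengths and virtual waiting times converge, with all moments, to limits that are independent across stations. The variance parameters of the limits solve a finite recursion. One of its coefficients is the long-horizon variance-reduction factor of Robust Queueing with abandonment. We also obtain the index of dispersion of every flow, with an error that vanishes uniformly over all horizons. The recursion takes as input the mean flow rates of the networks in which the slower stations are saturated. These rates define the loads and one vector per station. The vector is explicit when the station cannot feed a faster station with abandonment.

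**Keywords:** queueing networks, customer abandonment, multi-scale heavy traffic, product form, indices of dispersion

## 1 Introduction

A customer who gives up at one station never reaches the next. Abandonment therefore changes both the rate and the variability of the traffic that a station passes on. Decomposition methods, from the queueing network analyzer [14] to its Robust Queueing (RQ) successor [16], depend on rules for propagating that variability. The existing rules were derived for stations that lose no customers.

You [18] recently extended RQ to a single station with abandonment. A central object there is a factor $w_{c,k}$ that measures how much abandonment reduces the variance of the accepted input. The interpolation of this factor across horizons and the extension to two stations are heuristic. The theory for non-renewal input and for networks is left open.

We develop this theory in multi-scale heavy traffic, for exponential or autonomous servers. The answer is easiest to state for a tandem line with independent primitives, in which each station fluctuates more slowly than the one before it. The stations become independent. The variability parameter of the arrivals to station $j+1$ is

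$$c_{a,j+1}^2=\mathbb E[\psi_j(Y_j)^2]\,c_{a,j}^2+\mathbb E[(1-\psi_j(Y_j))^2]\,c_{s,j}^2. \tag{1}$$

Here $Y_j$ is the limiting queue length and $\psi_j$ is an explicit function with values in $(0,1]$. The first weight is the factor $w_{c,k}(\infty)$ of [18]. The two weights add up to less than one whenever abandonment appears in the limit. Thus a convex combination of arrival and service variability, the form used in [14, 16], cannot be correct.

Abandonment also produces separated scales by itself. Suppose the patience distribution is $F(\alpha\,\cdot)$ with $F(x)\sim\beta x^k$ at the origin. The critical queue length is then of order $\alpha^{-k/(k+1)}$ [18]. Stations with the same mean patience but different orders $k$ therefore live on different scales.

### 1.1 Literature Review

**Queues and networks with abandonment.** Single-station diffusion limits are proved in [13, 12], and convergence of the stationary laws in [8]. For networks on a single scale, the process limit is a multidimensional reflected diffusion [5], whose stationary law is not known in general. Curtis, Grosof and Iravani [1] obtain an exponential heavy-traffic limit for a tandem system with abandonment.

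**Multi-scale heavy traffic.** The idea of treating slower stations as saturated comes from sequential bottleneck decomposition [3]. The closest earlier result is due to Dai, Glynn and Xu [2]. They prove that generalized Jackson networks without abandonment have a product of exponential laws as their multi-scale limit. Lévy-driven networks are treated in [4]. The analysis in [2] allows ordinary non-exponential service times, which ours does not.

Without abandonment, a fast station eventually passes on every fluctuation that it receives, and it can be eliminated by linear algebra. With abandonment, it passes on a fraction that depends on its state. We know of no earlier product-form limit for networks of such stations.

**Output variability.** The heavy-traffic variance function of departures without abandonment is found in [15]. For finite buffers, the fall in output variability at balanced load was identified in [11], and the variances of the Brownian regulators were computed in [17]. The function $\psi$ and the formula for its second moment appear in [18].

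### 1.2 Contributions and Organization

All results hold under Assumptions 1 and 2 below. These require Markovian clocks, exponential or autonomous service, a nondegenerate covariance matrix, and one critically loaded station per scale.

- **A product-form limit with abandonment.** Theorem 1 allows cyclic routing, correlated non-renewal arrivals, general patience and arbitrary rates of scale separation.
- **A variability recursion.** Each station contributes a gain, a new independent noise and a vector $\kappa^j$ determined by mean flow rates. Proposition 1 gives $\kappa^j$ explicitly when station $j$ cannot feed a faster station with abandonment. Otherwise the limits hold along every subsequence on which these bounded vectors converge.
- **Indices of dispersion at all horizons.** Theorem 2 approximates the variance function of every flow, uniformly in the horizon.
- **A law of large numbers at the boundary.** When a slow station is nearly empty, it pushes the faster stations out of equilibrium, so ordinary averaging fails. Lemma 7 shows that the cumulative effect is still a deterministic multiple of its idleness.

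Section 2 describes the model and Section 3 gives the recursion. Sections 4 and 5 state the limit theorems. Section 6 treats tandem lines and Section 7 concludes. The appendix contains the proofs.

## 2 Preliminaries

### 2.1 Review of the Single-Station Diffusion

Let $g$ be continuous and nondecreasing on $[0,\infty)$, with $g(0)=0$. Let $c<g(\infty)$, and let $\xi$ be a driftless Brownian motion with variance $\sigma^2>0$. Consider

$$Y(t)=Y(0)+\xi(t)+ct-\int_0^t g(Y(s))\,ds+\Lambda(t)\ge0, \tag{2}$$

where the regulator $\Lambda$ starts at zero, is nondecreasing, and increases only when $Y=0$. Since $g$ is monotone, $Y(0)$ and the path of $\xi$ determine the solution. The diffusion is positive recurrent, and its unique stationary density is

$$f(x)\propto\exp\Big\{\frac2{\sigma^2}\int_0^x(c-g(y))\,dy\Big\},\qquad x\ge0. \tag{3}$$

For $Y$ with density $f$, define

$$\psi(x)\triangleq\frac{f(0)}{f(x)}\int_x^\infty f(y)\,dy,\qquad \theta\triangleq\mathbb E[\psi(Y)],\qquad w\triangleq\mathbb E[\psi(Y)^2],\qquad \iota\triangleq\frac{\sigma^2f(0)}2. \tag{4}$$

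The ratio $f(x+y)/f(x)$ is nonincreasing in $x$, so $0<\psi\le\psi(0)=1$. If $g\equiv0$, then $\psi\equiv1$. Otherwise $\psi<1$ on $(0,\infty)$. For $g(x)=\beta x^k$, the number $w$ is $w_{\tilde c,k}(\infty)$ of [18], with $\tilde c=c(\sigma^2/2)^{-k/(k+1)}\beta^{-1/(k+1)}$.

For the stationary diffusion, we also need the finite-horizon quantities

$$\theta(s)\triangleq-\frac{\operatorname{Cov}(\Lambda(s),\xi(s))}{\sigma^2s},\qquad \omega(s)\triangleq\frac{\operatorname{Var}\Lambda(s)}{\sigma^2s}.$$

**Lemma 1.** *For the stationary diffusion, $\mathbb E\Lambda(s)=\iota s$ and $\mathbb Eg(Y)=c+\iota$. Moreover, $\theta(s)\to\theta$ and $\omega(s)\to w$ as $s\to\infty$.*

*Proof.* Differentiating $f\psi$ gives $\frac{\sigma^2}2\psi'+(c-g)\psi=-\iota$. Itô's formula for $\varphi(x)=\int_0^x\psi$ then gives

$$\Lambda(s)-\iota s=-\int_0^s\psi(Y)\,d\xi+\varphi(Y(s))-\varphi(Y(0)).$$

The last two terms are bounded in $L^2$. The claims follow from the Itô isometry and from taking means here and in (2). ∎

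### 2.2 The Dynamics of the Network

There are $d$ single-server first-come-first-served stations. A stationary finite-state Markov chain, called the *phase*, drives a marked Markovian arrival process. Each epoch of this process is either an external arrival to one station or a *service epoch* of one station.

A service epoch of station $i$ carries an independent destination. The destination is station $k$ with probability $P_{ik}$, and the exit $0$ with probability $P_{i0}=1-\sum_{k\ge1}P_{ik}$. If station $i$ is nonempty, the customer in service moves to the destination and the oldest waiting customer, if any, enters service. If station $i$ is empty, the epoch is *unused*.

Every epoch that could bring a customer to station $k$ carries an independent patience time with distribution $F_k$ on $(0,\infty]$. A waiting customer leaves the network when this time expires. Customers in service do not abandon.

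Independent Poisson service epochs give the usual network of $\cdot/M/1{+}GI$ stations. Other service epochs give *autonomous service*, the modified system used in [6]. The model includes phase-type renewal clocks and correlated Markov-modulated arrivals.

Let $E_k(t)$ count the external arrivals to station $k$ in $(0,t]$. Let $S_i(t)$ count the service epochs of station $i$, and let $S_{ik}(t)$ count those with destination $k$. The rates of $E_k$ and $S_i$ are $\lambda_k$ and $\mu_i$. Define the free net input

$$X_k\triangleq E_k+\sum_iS_{ik}-S_k.$$

Write $Q_k(t)$ for the number of customers at station $k$ and $Z_k(t)$ for its virtual waiting time. We consider a sequence of networks indexed by $n$, and usually suppress the index.

**Assumption 1.**

1. The matrix $P=(P_{ik})_{1\le i,k\le d}$ is fixed, has zero diagonal, and has spectral radius less than one.
2. The phase space is fixed and the rate matrices of the driving process converge. The limiting phase process is irreducible, and $\mu_k\to\mu_k^*>0$.
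3. Let $(\hat E_k,\hat S_{ik})$ be a centered Gaussian vector whose covariance is the long-run covariance rate of $(E_k,S_{ik})$ in the limiting driving process. The corresponding vector $\hat X$ has a positive definite covariance matrix.

### 2.3 Truncated Networks and the Multi-Scale Regime

For $0\le j\le d$, let $\mathcal N^j$ be the network in which stations $j+1,\dots,d$ are *saturated*, meaning that they use all their service epochs. Only stations $1,\dots,j$ evolve, and $\mathcal N^d$ is the original network. All the $\mathcal N^j$ are driven by the same marked epochs.

By the *steady state* of $\mathcal N^j$ we mean the limit obtained by starting empty in the remote past, as in [10]. Let $Q^j$ be its queue-length vector. Let $L_i^j$ count the unused epochs of station $i$, and let $L_{ik}^j$ count those with destination $k$. Write $\ell_i^j$ for the rate of $L_i^j$, so that $\ell_i^j=0$ for $i>j$.

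In $\mathcal N^{j-1}$, the stream offered to station $j$ and its rate are

$$\bar A_j\triangleq E_j+\sum_i(S_{ij}-L_{ij}^{j-1}),\qquad \bar\lambda_j\triangleq\lambda_j+\sum_iP_{ij}(\mu_i-\ell_i^{j-1}).$$

**Assumption 2.** There are positive scales with $\varepsilon_1\to0$ and $\varepsilon_{j+1}/\varepsilon_j\to0$ such that, for each $j$:

1. $F_j(x/\varepsilon_j)/\varepsilon_j\to H_j(x)$ locally uniformly on $[0,\infty)$, where $H_j$ is finite and continuous.
2. $(\bar\lambda_j-\mu_j)/\varepsilon_j\to c_j\in\mathbb R$, and $c_j<g_j(\infty)$, where $g_j(x)\triangleq\mu_j^*H_j(x/\mu_j^*)$.

The second condition is read recursively. The conditions for stations $1,\dots,j-1$ imply that $\mathcal N^{j-1}$ has a steady state, so $\bar\lambda_j$ is defined.

**Remark 1.** The first condition covers the scaling of [18], with $\varepsilon_j=\alpha^{k/(k+1)}$ and $H_j(x)=\beta x^k$. It also covers hazard-rate scaling [12] and stations without abandonment. The second condition has to refer to the true offered rate. Faster stations lose customers at rates much larger than $\varepsilon_j$, so nominal loads do not determine whether station $j$ is critical. In a tandem line, the condition can be met by choosing $\mu_1,\mu_2,\dots$ in turn.

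### 2.4 Road Map and Status of the Decomposition

| Stage | Object | Status | Location |
|---|---|---|---|
| Loads | $c_j$ | Input, defined by mean rates | Assumption 2 |
| Spread of idleness | $\kappa^j$ | Defined by mean rates; explicit under a routing condition | Proposition 1 |
| Variances | $\sigma_j^2$ | Finite recursion with one-dimensional integrals | (6)–(8) |
| Steady state | Product of the densities $f_j$ | Proved, with all moments | Theorem 1 |
| Flow variability | Variance functions | Proved, uniformly in the horizon | Theorem 2 |

## 3 The Variability Recursion

Releasing station $j$ from saturation creates idleness there and at the faster stations that it feeds. Define

$$\delta^j\triangleq\ell^j-\ell^{j-1},\qquad \kappa^j\triangleq\frac{\delta^j}{\delta_j^j-\sum_iP_{ij}\delta_i^j}\in\mathbb R^d. \tag{5}$$

Let $P_{[j]}$ be the restriction of $P$ to $\{1,\dots,j\}$, and let $e_j$ be the $j$th unit vector.

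**Proposition 1.** *Under Assumptions 1 and 2, the following hold for all large $n$.*

1. *Every $\mathcal N^j$ has a steady state. The vectors $\kappa^j$ are well defined, nonnegative and bounded in $n$.*
2. *Suppose patience is infinite at every station $i<j$ that can be reached from $j$ within $\{1,\dots,j\}$. Then $\kappa^j=(I-P_{[j]}^{\mathsf T})^{-1}e_j$, padded with zeros.*

From now on we work along a subsequence on which all the $\kappa^j$ converge, and we write $\kappa^{j*}$ for the limits. If part 2 applies to every $j$, this is the whole sequence.

Let $\zeta_1,\dots,\zeta_d$ be independent standard normal variables, independent of $(\hat E,\hat S)$. Set $M^0=0\in\mathbb R^d$. For $j=1,\dots,d$, first compute

$$\hat\xi_j\triangleq\hat X_j-\sum_{i<j}P_{ij}M_i^{j-1},\qquad \sigma_j^2\triangleq\operatorname{Var}\hat\xi_j. \tag{6}$$

Next let $f_j,\psi_j,\theta_j,w_j,\iota_j,\theta_j(\cdot),\omega_j(\cdot)$ be the objects of Section 2.1 for the data $(c_j,\sigma_j^2,g_j)$. Finally set

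$$\hat\Lambda_j\triangleq-\theta_j\hat\xi_j+\sigma_j\sqrt{w_j-\theta_j^2}\;\zeta_j, \tag{7}$$

$$M^j\triangleq M^{j-1}+\kappa^{j*}\hat\Lambda_j. \tag{8}$$

The variable $\hat\xi_j-\hat X_j$ is a linear combination of the $\hat X_i$ and $\zeta_i$ with $i<j$. Hence $\sigma_j^2>0$.

The vector $M^j$ represents the long-run fluctuations of idleness in $\mathcal N^j$. Equation (7) says that, seen from a slower scale, station $j$ converts a fraction $\theta_j$ of any input shortfall into idleness. It also emits a new noise with variance $\sigma_j^2\operatorname{Var}\psi_j(Y_j)$.

**Remark 2.** Without abandonment, $\theta_j=w_j=1$. Induction then gives $M^j=-(I-P_{[j]}^{\mathsf T})^{-1}(\hat X_1,\dots,\hat X_j)^{\mathsf T}$, and each $f_j$ is exponential. This is the form of the limit in [2].

## 4 Heavy-Traffic Limit for the Steady State

**Theorem 1 (Asymptotic product form).** *Suppose Assumptions 1 and 2 hold and $\kappa^j\to\kappa^{j*}$ for each $j$. Let $Y_1,\dots,Y_d$ be independent, with densities*

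$$f_j(x)\propto\exp\Big\{\frac2{\sigma_j^2}\int_0^x(c_j-g_j(y))\,dy\Big\},\qquad x\ge0,$$

*where $\sigma_j^2$ is given by (6)–(8). The steady state of the full network has the following properties.*

1. *The queue lengths and virtual waiting times satisfy*
$$(\varepsilon_jQ_j,\ \varepsilon_jZ_j)_{1\le j\le d}\ \Rightarrow\ (Y_j,\ Y_j/\mu_j^*)_{1\le j\le d},$$
*and all joint moments converge.*
2. *The abandonment rate at station $j$ is $\varepsilon_j(\mathbb Eg_j(Y_j)+o(1))$. Its rate of unused epochs is $\varepsilon_j(\kappa_j^{j*}\iota_j+o(1))$.*

In particular, the mean stationary virtual waiting time at station $j$ is asymptotic to $\mathbb E[Y_j]/(\mu_j^*\varepsilon_j)$.

Since $\kappa^1=e_1$, the limit law for two stations is explicit in terms of the loads, for every routing matrix allowed by Assumption 1. Also, $\iota_j$ is strictly decreasing in $c_j$. When the $\kappa^j$ are explicit, part 2 therefore allows the loads to be recovered one by one from the idle rates of the full network.

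## 5 Indices of Dispersion at All Horizons

A *flow* $D$ is a sum of some of the counting processes $E_k$ and $S_{ik}-L_{ik}^d$. Examples are the arrivals to a station and its service completions.

Let $D^0$ be the same sum with the terms $L_{ik}^d$ removed, and let $\hat D^0$ be the corresponding Gaussian variable. Let $p_i$ be the sum of $P_{ik}$ over the pairs $(i,k)$ included in $D$. Define

$$b_j\triangleq p\cdot\kappa^{j*},\qquad \gamma_j\triangleq\operatorname{Cov}(\hat D^0-p\cdot M^{j-1},\ \hat\xi_j).$$

**Theorem 2 (Uniform variance approximation).** *Under the conditions of Theorem 1, every stationary flow satisfies*

$$\sup_{t>0}\left|\frac{\operatorname{Var}D(t)}t-\frac{\operatorname{Var}D^0(t)}t-\sum_{j=1}^d\Big[b_j^2\sigma_j^2\,\omega_j(\varepsilon_j^2t)+2b_j\gamma_j\,\theta_j(\varepsilon_j^2t)\Big]\right|\longrightarrow0.$$

*The long-run variance rate of $D$ exists and converges to $\operatorname{Var}(\hat D^0-p\cdot M^d)$.*

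For a flow with positive limiting rate, dividing by the rate gives the index of dispersion for counts. Each station adds one correction, which appears at horizons of order $\varepsilon_j^{-2}$.

The long-horizon factor in [18] is obtained by taking the heavy-traffic limit first. Theorem 2 shows that, for the flows considered here, the two limits can be taken in either order. This matters in a network, because a slower station responds to horizons far beyond $\varepsilon_j^{-2}$.

## 6 Tandem Lines

**Corollary 1.** *Consider the line $1\to2\to\cdots\to d$ under Assumptions 1 and 2, with external arrivals only at station 1. Suppose the arrival and service clocks are independent, with limiting long-run indices of dispersion $c_{a,1}^2$ and $c_{s,j}^2$. Then Theorem 1 holds along the whole sequence, with*

$$\sigma_j^2=\mu^*(c_{a,j}^2+c_{s,j}^2).$$

*Here $\mu^*$ is the common limiting service rate and the $c_{a,j}^2$ satisfy (1).*

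*Proof.* By Proposition 1, $\kappa^j=e_j$. Put $\hat A_1=\hat E_1$ and $\hat A_{j+1}=\hat S_j-\hat\Lambda_j$. Then $\hat\xi_j=\hat A_j-\hat S_j$, and (7) gives

$$\hat A_{j+1}=\theta_j\hat A_j+(1-\theta_j)\hat S_j-\sigma_j\sqrt{w_j-\theta_j^2}\;\zeta_j.$$

The three terms are independent. Taking variances gives the weights $w_j$ and $1-2\theta_j+w_j$ in (1). ∎

**Example 1.** Let station 1 be an $M/M/1{+}M$ queue with $\lambda_1=\mu_1=1$ and patience rate $\alpha\to0$. Then $\varepsilon_1=\sqrt\alpha$ and $f_1$ is the standard half-normal density, so $\theta_1=2/\pi$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. The identity $\bar\Phi(x)^2=\pi^{-1}\int_0^{\pi/4}e^{-x^2/(2\sin^2u)}du$ gives

$$w_1=\frac4\pi\int_0^\infty\frac{\bar\Phi(x)^2}{\phi(x)}\,dx=\frac4\pi\int_0^{\pi/4}\tan u\,du=\frac{2\ln2}\pi.$$

The weights in (1) are therefore about $0.441$ and $0.168$.

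Let station 2 have exponential service, no abandonment, and utilization $\rho_2<1$ with $1-\rho_2=o(\sqrt\alpha)$. Then

$$(1-\rho_2)\,\mathbb E[Q_2]\longrightarrow1-\frac{2(1-\ln2)}\pi\approx0.805.$$

Every convex-combination rule gives the limit $1$. A vanishing fraction of abandonments upstream thus removes about a fifth of the downstream queue, at the same downstream utilization.

## 7 Conclusion

For exponential or autonomous servers in multi-scale heavy traffic, a network with abandonment decomposes into independent one-dimensional diffusions. The variance-reduction factor of [18] enters the decomposition together with the gain $\theta_j$ and the vector $\kappa^j$.

Several questions remain open. The proof uses a pathwise comparison that is not available for ordinary non-exponential service times. It gives no rate of convergence and does not allow several stations on one scale. We also have no closed form for $\kappa^j$ when station $j$ feeds a faster station with abandonment.

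## Appendix A: Proofs

Throughout, $n$ is large and the constants $C,C_p$ do not depend on $n$. We use standard martingale inequalities and tightness criteria as in [7]. A sequence is *C-tight* if it is tight and all its limits are continuous.

Let $\mathcal F_t$ be generated by the phase and the marked epochs up to time $t$. Let $U^j(t)$ be the vector of all counts $E_k,S_{ik},L_{ik}^j$ over $(0,t]$. Put

$$\tilde U^j\triangleq U^j-\mathbb EU^j,\qquad \hat U^j\triangleq(\hat E_k,\ \hat S_{ik},\ P_{ik}M_i^j),\qquad \varepsilon_0\triangleq1.$$

We prove two statements by induction on $j$.

- **(M$_j$)** The network $\mathcal N^j$ has a steady state, and $\big\|\sup_{0\le t\le\varepsilon_j^{-2}}|Q^j(t)|\big\|_p\le C_p/\varepsilon_j$ for every $p<\infty$.
- **(V$_j$)** The matrix $\Sigma^j\triangleq\lim_{t\to\infty}\operatorname{Cov}(U^j(t))/t$ converges to $\operatorname{Cov}(\hat U^j)$ as $n\to\infty$.

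Both hold for $j=0$. There are then no queues, and the covariance rate of an irreducible finite Markovian arrival process is continuous in its rates.

Covering $[0,T]$ by intervals of length $\varepsilon_j^{-2}$ shows that (M$_j$) implies

$$\Big\|\sup_{0\le t\le T}|Q^j(t)|\Big\|_p\le C_p\sqrt T\,(T\varepsilon_j^2)^{-1/4},\qquad T\ge\varepsilon_j^{-2},\ p\ge4. \tag{9}$$

### A.1 Comparison and Restart

The state of a station records whether it is busy and lists the remaining patience times of its waiting customers, in order of arrival. The network state and the phase together form a Markov process. Almost surely, no patience time expires exactly at an epoch.

Write $x\le x'$ if $x$ is obtained from $x'$ by deleting waiting customers and emptying stations. Write $|x|$ for the number of customers. An arrival to $\mathcal N^j$ is *exogenous* if it is external or comes from a saturated station.

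**Lemma 2 (Comparison).** *Run two copies of $\mathcal N^j$ from states $x\le x'$ with the same marked epochs. The first copy may miss some exogenous arrivals, chosen without anticipation. Then the order is preserved. Every used epoch, arrival and abandonment of the first copy also occurs in the second.*

*Regard $Q_i'-Q_i$ as a number of tokens at station $i$. Tokens change only in the following ways.*

- *A missed arrival creates a token.*
- *An abandonment that occurs only in the second copy destroys a token.*
- *An epoch used only by the second copy moves a token to its destination. The token is destroyed if the destination is outside $\{1,\dots,j\}$.*

*Given the past, the number of future moves of any token has second moment at most $C$.*

*Proof.* Consider each kind of event. A common arrival joins both waiting lists, or enters service in both copies, or enters service in the first copy and waits in the second. An arrival to the second copy alone also preserves the order. An expiring patience time removes the customer from every list that contains it.

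At a service epoch, each nonempty waiting list loses its oldest member. If the oldest member of the larger list belongs to the smaller list, it is the oldest there too. Inclusion is therefore preserved. If the smaller station remains busy, so does the larger one.

The token rules follow from these cases. Let the tokens at each station move in order of arrival. Whether an epoch moves a given token is decided before its destination is revealed. The route of the token is thus a stopped Markov chain with matrix $P$, and its length has a geometric tail. ∎

The tokens play the role of second-class particles in interacting particle systems [9].

**Lemma 3 (Restart).** *Let $x,x'\ge y$. Copies of $\mathcal N^j$ started from $x$ and $x'$, in arbitrary phases, can be coupled so that*

$$\Big\|\sup_{t\ge0}|U^j(t)-U^{j\prime}(t)|\Big\|_2\le C(1+|x|+|x'|-2|y|). \tag{10}$$

*The coupling depends only on the initial phases, so it serves all truncated networks at once.*

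*Proof.* We begin with a deterministic observation. Suppose the copies are driven up to some time by arbitrary epochs, $N$ in total. Their states $x_1,x_1'$ at that time dominate a common state $y_1$ such that

$$|x_1|+|x_1'|-2|y_1|\le|x|+|x'|-2|y|+C(1+N). \tag{11}$$

To see this, let the waiting customers of $y_1$ be those of $y$ who are still waiting in both copies. A customer waiting in one copy but not in $y_1$ is of one of three kinds. It was initially outside $y$, or it arrived at one of the $N$ epochs, or it entered service in the other copy at one of them. Each copy also has at most $d$ customers in service.

Now run the driving processes independently until their phases meet, and identically afterwards. By Assumption 1, the number $N$ of epochs before the meeting has uniformly bounded moments. After the meeting, compare each copy with a third one started from $y_1$. Each further difference in the counts is a token move. Lemma 2, (11) and Minkowski's inequality give (10). ∎

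We use the following consequence repeatedly. At a finite stopping time $\tau$, there is a copy $U^{j,\mathrm{new}}$ that starts empty with a stationary phase and is independent of $\mathcal F_\tau$, such that

$$\mathbb E\Big[\sup_{t\ge0}\big|U^j(\tau+t)-U^j(\tau)-U^{j,\mathrm{new}}(t)\big|^2\ \Big|\ \mathcal F_\tau\Big]\le C(1+|Q^j(\tau)|)^2. \tag{12}$$

### A.2 Fluctuations over Long Horizons

**Lemma 4.** *Assume (M$_j$), and let $\mathcal N^j$ be stationary.*

1. *For $T\ge\varepsilon_j^{-2}$ and $p<\infty$, $\ \|\sup_{t\le T}|\tilde U^j(t)|\|_p\le C_p\sqrt T$.*
2. *The limit $\Sigma^j$ exists. For every unit vector $a$ and every $t>0$,*
$$\Big|\sqrt{\operatorname{Var}(a\cdot U^j(t))/t}-\sqrt{a^{\mathsf T}\Sigma^ja}\Big|\le\frac C{\varepsilon_j\sqrt t}.$$
3. *If (V$_j$) also holds and $T\varepsilon_j^2\to\infty$, then $T^{-1/2}\tilde U^j(T\cdot)$ converges to a Brownian motion with covariance $\operatorname{Cov}(\hat U^j)$. Its increments after time $s$ are asymptotically independent of $\mathcal F_{sT}$.*

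*Proof.* *Part 1.* We may take $T$ to be an integer. Let $x_k$ be the state and phase at time $k$, and let $u(s,x)$ be the mean of $U^j(s)$ started from $x$. Consider the martingale

$$G_k\triangleq\mathbb E[U^j(T)\mid\mathcal F_k]=U^j(k)+u(T-k,x_k).$$

Let $N_k$ be the number of epochs in $(k,k+1]$. Let $\bar x_k$ be the state that $x_k$ would reach after one time unit without epochs, with the phase unchanged. By (11) and (10),

$$|u(T-k-1,x_{k+1})-u(T-k-1,\bar x_k)|\le C(1+N_k).$$

Since $\bar x_k$ is $\mathcal F_k$-measurable, it follows that $|G_{k+1}-G_k|\le C(1+N_k)$. Burkholder's inequality gives

$$\Big\|\max_{k\le m\le k'}|G_m-G_k|\Big\|_p\le C_p\sqrt{k'-k}. \tag{13}$$

Taking $y$ empty in (10) gives $|u(s,x)-\mathbb EU^j(s)|\le C(1+|x|+\mathbb E|Q^j|)$. Together with (9), this yields

$$\Big\|\sup_{t\le T}\big|\tilde U^j(t)-(G_{\lfloor t\rfloor}-G_0)\big|\Big\|_p\le C_p\sqrt T\,(T\varepsilon_j^2)^{-1/4},\qquad p\ge4. \tag{14}$$

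Part 1 follows from (13) and (14).

*Part 2.* Let $v(t)$ be the standard deviation of $a\cdot U^j(t)$. Applying (12) at times $0$ and $t$ gives

$$\Big|v(t+t')-\sqrt{v(t)^2+v(t')^2}\Big|\le C/\varepsilon_j.$$

Take $t'=t$ and sum over successive doublings. Then $v(2^kt)/\sqrt{2^kt}$ has a limit, which lies within $C/(\varepsilon_j\sqrt t)$ of $v(t)/\sqrt t$. The same inequality gives $|v(mt)-\sqrt m\,v(t)|\le Cm/\varepsilon_j$ for integers $m$. The limit is therefore the same for all rational $t$. Continuity of $v$ and polarization complete the proof.

*Part 3.* Bounds (13) and (14) give C-tightness. By (12), the increments after time $sT$ are within $O(1/\varepsilon_j)=o(\sqrt T)$ in $L^2$ of a process independent of $\mathcal F_{sT}$. Every limit is thus continuous with stationary independent increments, so it is a Brownian motion. Parts 1 and 2 identify its mean and covariance. ∎

### A.3 The Moment Bound

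In Sections A.3–A.5, assume (M$_{j-1}$) and (V$_{j-1}$). Write $\varepsilon=\varepsilon_j$, and keep $\mathcal N^{j-1}$ stationary. The first $j-1$ stations of $\mathcal N^j$ form a copy of $\mathcal N^{j-1}$ that misses the arrivals at unused epochs of station $j$. Lemma 2 therefore applies to this pair.

The next proof freezes the abandonment probability at a trial level. The same device is used as an approximation in [18]. Here it gives an inequality.

**Lemma 5.** *Statement (M$_j$) holds.*

*Proof.* Choose $x_0>0$ with $\mu_j^*H_j(x_0)>c_j$, and put $a=x_0/\varepsilon$. Let $\bar A_j^+$ count the points of $\bar A_j$ whose patience exceeds $a$. Patience times at station $j$ play no role in $\mathcal N^{j-1}$, so this is an independent thinning. For some $\eta>0$, the rate of $\bar A_j^+-S_j$ is at most $-\eta\varepsilon$.

Start $\mathcal N^j$ empty at any time before $t$. By Lemma 2, its arrivals to station $j$ are points of $\bar A_j$. We claim that

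$$Q_j^j(t)\le1+\bar A_j[t-a,t]+\sup_{s\le t}\big\{\bar A_j^+[s-a,t]-S_j(s,t]\big\}. \tag{15}$$

Suppose the station is busy at $t$. Let $s\le t$ be the last time at which a customer entered service after waiting at most $a$. The station is busy throughout $[s,t]$. At each service epoch in $(s,t]$, a customer enters service who arrived no earlier than $s-a$ and whose patience exceeds $a$. The customers waiting at $t$ also arrived no earlier than $s-a$. Those among them with patience at most $a$ arrived in $[t-a,t]$. This proves (15).

Let $R(T)$ be the largest absolute centered count of $\bar A_j$, $\bar A_j^+$ or $S_j$ over subintervals of $[-T,T]$. Lemma 4(1), with Burkholder's inequality for the thinning, gives $\|R(T)\|_p\le C_p\sqrt T$ for $T\ge\varepsilon^{-2}$.

Put $R_k=3\varepsilon R(2^{k+2}\varepsilon^{-2})$. Split the supremum in (15) according to $2^k-1\le\varepsilon^2(t-s)<2^{k+1}-1$. This gives

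$$\varepsilon\sup_{0\le t\le\varepsilon^{-2}}Q_j^j(t)\le C+\sup_{k\ge0}(R_k-\eta2^k)^+.$$

The $p$th moment of the last term is at most

$$\sum_{k\ge0}\frac{\mathbb E[R_k^{4p}]}{(\eta2^k)^{3p}}\le C_p\sum_{k\ge0}2^{-kp}.$$

For $i<j$ we have $Q_i^j\le Q_i^{j-1}$, which is controlled by (9).

These bounds do not depend on the starting time. By Lemma 2, the state at any fixed time increases as the starting time moves back. Its size is bounded, so it is eventually constant. The limit is stationary and adapted, obeys the dynamics, and satisfies the same bounds. ∎

### A.4 The Diffusion Limit at Station $j$

Let $\mathcal N^j$ be either stationary or started empty at time $0$. By Lemma 2, the processes

$$\Delta_i\triangleq L_i^j-L_i^{j-1},\qquad \Delta_{ik}\triangleq L_{ik}^j-L_{ik}^{j-1}$$

are nondecreasing. They vanish for $i>j$, and $\Delta_j=L_j^j$. Define

$$Y^n(t)\triangleq\varepsilon Q_j^j(t/\varepsilon^2),\qquad \Delta^n(t)\triangleq\varepsilon\Delta(t/\varepsilon^2),\qquad W^n(t)\triangleq\varepsilon\tilde U^{j-1}(t/\varepsilon^2),$$

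$$\Lambda^n\triangleq\Delta_j^n-\sum_{i<j}P_{ij}\Delta_i^n.$$

Let $\xi^n$ be the centered and scaled version of $\bar A_j-S_j=X_j-\sum_iL_{ij}^{j-1}$. It is a linear function of $W^n$. By Lemma 4(3), $(W^n,\xi^n)$ converges to a Brownian motion $(W,\xi)$. By (6), $\xi$ has variance $\sigma_j^2$.

Let $(\nu_i)_{i<j}$ solve $\nu_i=P_{ji}+\sum_{k<j}\nu_kP_{ki}$, and put $r=\sum_{i<j}\nu_iP_{ij}$. The number $r$ is the probability that a route leaving $j$ returns to it through faster stations. Hence $r<1$.

Let $Q^\circ(t)$ be the number of customers at station $j$ who will complete service there. The virtual waiting time $Z_j(t)$ is the time until $Q^\circ(t)$ further service epochs have occurred.

Below, $o(1)$ denotes a term that tends to zero in probability, uniformly on bounded intervals of scaled time.

**Lemma 6.** *We have $(W^n,Y^n,\Lambda^n)\Rightarrow(W,Y,\Lambda)$, where $(Y,\Lambda)$ solves (2) with data $(c_j,\sigma_j^2,g_j)$. In the stationary case, $Y(0)$ has density $f_j$ and is independent of $W$. In the empty case, $Y(0)=0$. The sequence $\Delta^n$ is C-tight, and*

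$$\Delta_{ik}^n=P_{ik}\Delta_i^n+o(1), \tag{16}$$

$$\Delta_i^n(s,t]\le\nu_i\Delta_j^n(s,t]+o(1)\quad(i<j),\qquad (1-r)\Delta_j^n(s,t]\le\Lambda^n(s,t]+o(1), \tag{17}$$

$$\varepsilon(\mu_jZ_j-Q^\circ)=o(1),\qquad \varepsilon(Q_j^j-Q^\circ)=o(1). \tag{18}$$

*Proof.* Fix a scaled horizon $T$. In the stationary case, the estimates of Step 1 are also valid from scaled time $-1$.

*Step 1: waiting times and abandonments.* By Lemma 5, $\varepsilon Q^\circ$ is uniformly bounded in probability. We have $S_j(t,t+Z_j(t)]=Q^\circ(t)$, and the centered and scaled process $S_j$ is C-tight. This gives first $\varepsilon^2Z_j=o(1)$, and then the first part of (18). In particular, $\varepsilon Z_j$ is uniformly bounded in probability.

Let $A=\bar A_j-\sum_i\Delta_{ij}$ be the arrival process to station $j$. Let $B(t)$ count the arrivals in $(0,t]$ who will abandon there, and put $B^n(t)=\varepsilon B(t/\varepsilon^2)$.

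Reveal all epochs and destinations first, and then reveal the patience times in chronological order. Whether an arrival occurs, and the wait it is offered, are known before its own patience time. Thus $B-\int F_j(Z_j(s-))\,dA(s)$ is a martingale in this filtration. By Assumption 2, its bracket at time $T/\varepsilon^2$ is $O(1/\varepsilon)$ in probability. Stopping and Doob's inequality give

$$B^n(t)=\varepsilon^2\int_0^{t/\varepsilon^2}H_j(\varepsilon Z_j(s-))\,dA(s)+o(1). \tag{19}$$

Since $dA\le d\bar A_j$ and $\varepsilon^2\bar A_j(t/\varepsilon^2)=\mu_j^*t+o(1)$, the sequence $B^n$ is C-tight.

With probability tending to one, the customers present at scaled time $-1$ have left by time $0$. A later customer who abandons does so within its offered wait. Hence $\varepsilon(Q_j^j-Q^\circ)$ is bounded by an increment of $B^n$ over an interval of length $\varepsilon^2\sup Z_j$. This proves the second part of (18).

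*Step 2: idleness.* The destinations at successive jumps of $\Delta_i$ are independent and identically distributed. By the strong law, for every $\eta>0$,

$$\sup_{t\le T}|\Delta_{ik}^n(t)-P_{ik}\Delta_i^n(t)|\le\eta|\Delta^n(T)|+o(1).$$

Consider a station $i<j$. The tokens that leave it during $(s,t]$ were present at time $s$ or entered during the interval. In unscaled time, therefore,

$$\Delta_i(s,t]\le\sum_{k\le j}\Delta_{ki}(s,t]+Q_i^{j-1}(s). \tag{20}$$

By (9), $\varepsilon|Q^{j-1}|=o(1)$. The matrix $(I-P_{[j-1]}^{\mathsf T})^{-1}$ is nonnegative. Hence (17) holds with an additional error of at most $C\eta|\Delta^n(T)|$.

At station $j$, the exact balance equation is $Q^\circ(t)-Q^\circ(0)=A(t)-B(t)-S_j(t)+\Delta_j(t)$. With the same additional error, it gives

$$Y^n=y^n+\Lambda^n+o(1),\qquad y^n(t)\triangleq Y^n(0)+\xi^n(t)+c_jt-B^n(t). \tag{21}$$

Both $Y^n(T)$ and $y^n(T)$ are tight. Combining (17) and (21) bounds $|\Delta^n(T)|$ by a tight variable plus $C\eta|\Delta^n(T)|$. Taking $\eta$ small shows that $|\Delta^n(T)|$ is tight. Since $\eta$ is arbitrary, (16), (17) and (21) hold as stated.

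*Step 3: reflection.* We claim that

$$\Lambda^n(t)=\sup_{s\le t}(-y^n(s))^++o(1). \tag{22}$$

By (17), $\Lambda^n$ is nondecreasing up to $o(1)$. The lower bound then follows from $Y^n\ge0$ and (21).

For the upper bound, let $s$ be the last jump of $\Delta_j^n$ in $(0,t]$. Then $Y^n(s)=0$, so $\Lambda^n(t)\le\Lambda^n(s)=-y^n(s)+o(1)$. If there is no such jump, then $\Lambda^n(t)\le0$. This proves (22).

Since $y^n$ is C-tight, so are $\Lambda^n$ and $Y^n$. By (17), so is $\Delta^n$. Tightness of $\Delta^n$ also gives $\varepsilon^2A(t/\varepsilon^2)=\mu_j^*t+o(1)$. Approximating the integrand in (19) by step functions and using (18), we obtain

$$B^n(t)=\int_0^tg_j(Y^n(s))\,ds+o(1).$$

By (21) and (22), every limit solves (2). By Lemma 4(3), $Y(0)$ is independent of $W$. In the stationary case $Y$ is stationary, so $Y(0)$ has density $f_j$. The limit law is therefore unique. ∎

### A.5 A Law of Large Numbers at the Boundary

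Lemma 6 identifies one linear combination of the coordinates of $\Delta^n$. The slower stations depend on the other combinations as well.

**Lemma 7.** *Let $\mathcal N^j$ be stationary. Every subsequence has a further subsequence along which, for some deterministic vector $\kappa\ge0$,*

$$\Delta^n=\kappa\Lambda^n+o(1),\qquad \delta^j/\varepsilon\to\iota_j\kappa,\qquad \kappa^j\to\kappa.$$

*Moreover, $\Delta^n(t)$ is bounded in $L^p$ for every fixed $t$ and $p$.*

*Proof.* We use the idleness of station $j$ as a clock. Let $\tau_m$ be the time of the $m$th jump of $\Delta_j$, with $\tau_0=0$, and put

$$V^n(u)\triangleq\varepsilon\Delta(\tau_{\lfloor u/\varepsilon\rfloor}).$$

We have $\Delta_j^n\ge\Lambda^n$, and $\Lambda(t)\to\infty$ by Lemma 1. Hence $\varepsilon^2\tau_{\lfloor u/\varepsilon\rfloor}$ is tight for each $u$, and the estimates of Lemma 6 apply up to these times. By (17), $V^n$ is C-tight and its limits have a deterministic Lipschitz constant. Also by (17),

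$$\Delta^n(t)=V^n(\Delta_j^n(t))+o(1). \tag{23}$$

Fix $u>0$ and put $\tau=\tau_{\lfloor u/\varepsilon\rfloor}$. At time $\tau$, station $j$ is empty. By (9), the other queues of both $\mathcal N^j$ and $\mathcal N^{j-1}$ are $o(1/\varepsilon)$ in probability.

Apply (12) to both networks with the same coupling. The process $\Delta(\tau+\cdot)-\Delta(\tau)$ is then uniformly within $o(1/\varepsilon)$ of the corresponding process for two networks started empty. The latter process is independent of $\mathcal F_\tau$, and its law does not depend on $u$. Let $V^{n,\mathrm{new}}$ be built from it in the same way as $V^n$. By (23) and the continuity of the limits of $V^n$,

$$V^n(u+h)-V^n(u)=V^{n,\mathrm{new}}(h)+o(1),\qquad h\ge0.$$

Pass to a subsequence along which $V^n\Rightarrow V$. The increments of $V$ after any $u>0$ are independent of the past, and their law does not depend on $u$. By continuity this also holds at $u=0$. Since $V$ is Lipschitz, for every integer $m$,

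$$\operatorname{Var}V_i(u)=m\operatorname{Var}V_i(u/m)\le Cu^2/m.$$

Thus $V(u)=uv$ for a deterministic vector $v\ge0$ with $v_j=1$. By (23), $\Delta^n=v\Delta_j^n+o(1)$. By (17), $1-\sum_iP_{ij}v_i\ge1-r>0$. The first claim follows with $\kappa=v/(1-\sum_iP_{ij}v_i)$.

Lemma 4(1), applied to both networks, shows that $\Delta^n(t)-\mathbb E\Delta^n(t)$ is bounded in every $L^p$. Since $\Delta^n(t)$ is tight, its mean must be bounded too. Uniform integrability and Lemma 1 now give

$$\delta^j/\varepsilon=\mathbb E\Delta^n(1)\to\iota_j\kappa.$$

Finally, $\kappa_j-\sum_iP_{ij}\kappa_i=1$ and $\iota_j>0$. Hence the denominator in (5) is positive for large $n$, and $\kappa^j\to\kappa$. ∎

**Completion of the induction.** Suppose $\kappa^j\to\kappa^{j*}$. Let $K$ be the vector with entry $P_{ik}\kappa_i^{j*}$ in the coordinate of $L_{ik}$, and zeros elsewhere. Lemmas 6 and 7 give

$$\varepsilon\tilde U^j(s/\varepsilon^2)\ \Rightarrow\ W(s)+K(\Lambda(s)-\iota_js) \tag{24}$$

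as processes in $s$. By Lemma 4(1), the covariances converge locally uniformly.

Put $\gamma=\operatorname{Cov}(W(1),\xi(1))$. The process $W-\gamma\xi/\sigma_j^2$ is independent of $(\xi,Y(0))$, and hence of $\Lambda$. The covariance of the limit in (24), divided by $s$, is therefore

$$\operatorname{Cov}(\hat U^{j-1})+\sigma_j^2\omega_j(s)KK^{\mathsf T}-\theta_j(s)(K\gamma^{\mathsf T}+\gamma K^{\mathsf T}). \tag{25}$$

By parts 1 and 2 of Lemma 4, $\Sigma^j$ is within $C/\sqrt s$ of the prelimit version of (25), for $s\ge1$. Let $n\to\infty$ and then $s\to\infty$. By Lemma 1 and (7), the limit is

$$\operatorname{Cov}(\hat U^{j-1}+K\hat\Lambda_j)=\operatorname{Cov}(\hat U^j).$$

This proves (V$_j$).

### A.6 Proof of Proposition 1

Start with any subsequence. At each level $j$, Lemma 7 provides a further subsequence along which $\kappa^j$ converges, and the induction continues along it. Thus every subsequence has a further one along which all steady states exist and all $\kappa^j$ are defined and converge. Nonnegativity follows from Lemma 2. This proves part 1.

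For part 2, let $\mathcal R$ be the set of stations $i<j$ reachable from $j$ within $\{1,\dots,j\}$. The remaining stations $i<j$ receive nothing from $\mathcal R\cup\{j\}$. They evolve identically in $\mathcal N^j$ and $\mathcal N^{j-1}$, so $\delta_i^j=0=\sum_kP_{ki}\delta_k^j$.

At a station $i\in\mathcal R$ nobody abandons, so its arrival and departure rates agree in each network. Subtracting the two balance equations gives $\delta_i^j=\sum_kP_{ki}\delta_k^j$.

Hence $(I-P_{[j]}^{\mathsf T})\delta^j$ is a multiple of $e_j$. The multiple is the denominator in (5). ∎

### A.7 Proof of Theorem 1

*Step 1: finite windows.* Let $Q^{j,T}$ be the queue-length vector at time $0$ of $\mathcal N^j$ started empty at time $-T\varepsilon_j^{-2}$. By Lemma 2, $Q^{j,T}\le Q^j(0)$.

By Lemmas 5 and 6, $\varepsilon_j\mathbb EQ_j^j(0)\to\mathbb EY_j$. Likewise, $\varepsilon_j\mathbb EQ_j^{j,T}$ converges to the mean at time $T$ of the diffusion (2) started at zero. That diffusion is dominated by the stationary one and converges to it in law. Therefore

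$$\lim_{T\to\infty}\limsup_{n\to\infty}\varepsilon_j\mathbb E\big|Q_j^j(0)-Q_j^{j,T}\big|=0. \tag{26}$$

*Step 2: the slower stations can be saturated.* Start stations $1,\dots,j$ empty at time $-T\varepsilon_j^{-2}$, and feed them the exogenous arrivals that they receive in the stationary full network. By Lemma 2, this system lies below the full network. It also lies below the system defining $Q^{j,T}$, and differs from that system by at most the number of missed arrivals. Hence

$$Q_j^{j,T}-\sum_{k>j}L_k^d(-T\varepsilon_j^{-2},0]\ \le\ Q_j^d(0)\ \le\ Q_j^j(0).$$

By Lemma 7, $\ell_k^d=\sum_{m\ge k}\delta_k^m=O(\varepsilon_k)$. The subtracted sum therefore has mean $o(1/\varepsilon_j)$. With (26), this gives

$$\varepsilon_j\mathbb E\big|Q_j^d(0)-Q_j^j(0)\big|\to0.$$

*Step 3: independence.* Fix $j\ge2$ and put $t_n=(\varepsilon_{j-1}\varepsilon_j)^{-1}$, so that $\varepsilon_{j-1}^{-2}\ll t_n\ll\varepsilon_j^{-2}$. By stationarity and Lemma 6,

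$$\varepsilon_j\big(Q_j^j(0)-Q_j^j(-t_n)\big)\to0\quad\text{in probability}.$$

The variable $Q_j^j(-t_n)$ is $\mathcal F_{-t_n}$-measurable. The variables $Q_i^{i,T}$, $i<j$, depend only on the marked epochs in $(-T\varepsilon_{j-1}^{-2},0]$. The gap between these two periods tends to infinity, and the phase mixes uniformly in $n$. The two groups are therefore asymptotically independent.

Letting $T\to\infty$ in (26) shows that $\varepsilon_jQ_j^j(0)$ is asymptotically independent of $(\varepsilon_iQ_i^i(0))_{i<j}$. Induction on $j$, Lemma 6 and Step 2 give $(\varepsilon_jQ_j^d(0))_j\Rightarrow(Y_j)_j$.

*Step 4: waiting times and moments.* By Lemma 2, a customer who is waiting at station $j$ in the full network and will abandon is also such a customer in $\mathcal N^j$. The second part of (18) therefore holds in the full network. The first part holds by the argument used in Lemma 6. This gives the joint limit of the $\varepsilon_jZ_j$.

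Since $Q_j^d\le Q_j^j$, statement (M$_j$) bounds all moments of $\varepsilon_jQ_j^d$. The time $Z_j$ is at most the time needed for $Q_j^d$ service epochs. The gaps between these epochs have uniform exponential tails given the past. Hence all moments of $\varepsilon_jZ_j$ are bounded too. This proves part 1.

*Step 5: rates.* By Lemma 7, $\ell_j^d=\delta_j^j+o(\varepsilon_j)=\varepsilon_j(\kappa_j^{j*}\iota_j+o(1))$. The abandonment rate is the arrival rate minus the departure rate, which equals

$$(\bar\lambda_j-\mu_j)+\sum_{m\ge j}\Big(\delta_j^m-\sum_iP_{ij}\delta_i^m\Big)=\varepsilon_j(c_j+\iota_j+o(1)).$$

Lemma 1 completes the proof. ∎

### A.8 Proof of Theorem 2

Let $D^j$ be the flow $D$ with $L^d$ replaced by $L^j$. Put $v_j(t)=\operatorname{Var}D^j(t)/t$ and

$$h_j(s)\triangleq b_j^2\sigma_j^2\omega_j(s)+2b_j\gamma_j\theta_j(s).$$

We show by induction that $v_j$ is bounded uniformly in $n$ and $t$, and that

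$$\sup_{t>0}\big|v_j(t)-v_{j-1}(t)-h_j(\varepsilon_j^2t)\big|\to0. \tag{27}$$

The function $v_0$ is bounded, by Lemma 4(1) for $t\ge1$ and by the boundedness of the rates for $t\le1$. Fix $j\ge1$ and $\eta\in(0,1)$, and use the notation of Section A.4.

*Horizons $t\ge\eta\varepsilon^{-2}$.* By Lemma 4(2) and (V$_{j-1}$), $v_{j-1}(t)$ converges to $\operatorname{Var}(\hat D^0-p\cdot M^{j-1})$ uniformly on this range. By (24) and (25), the convergence in (27) is uniform for $\varepsilon^2t\in[\eta,s_0]$, for any fixed $s_0\ge1$.

For $\varepsilon^2t\ge s_0$, Lemma 4(2) keeps $v_j(t)$ within $C/\sqrt{s_0}$ of $v_j(s_0\varepsilon^{-2})$. By Lemma 1, $h_j$ has a limit at infinity. Letting $s_0\to\infty$ proves (27) on the whole range.

*Horizons $t\le\eta\varepsilon^{-2}$.* We show that releasing station $j$ has little effect here. Let $N=\sum_i\Delta_i$, a stationary simple counting process of rate $O(\varepsilon)$. Then

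$$|D^j(t)-D^{j-1}(t)|\le N(t),\qquad N(t)^2=\int_{(0,t]}\big(1+2N(s,t]\big)\,dN(s).$$

Let $m$ be the mean of $L_j^j(\eta\varepsilon^{-2})$ when $\mathcal N^j$ starts empty, maximized over the initial phase. By Lemma 2, $m$ bounds this mean for every initial state.

Each jump of $N$ is an unused epoch of station $j$ or a token move. At time $s$ there are at most $|Q^{j-1}(s)|$ tokens, and each later unused epoch of station $j$ creates at most one more. At a jump time $s\le t$ of $N$, Lemma 2 therefore gives

$$\mathbb E\big[N(s,t]\mid\mathcal F_s\big]\le C\big(|Q^{j-1}(s)|+m\big).$$

By stationarity, (9) and Lemma 7,

$$\frac1t\,\mathbb E\int_{(0,t]}|Q^{j-1}|\,dN\le\varepsilon^2\Big\|\sup_{0\le s\le\varepsilon^{-2}}|Q^{j-1}(s)|\Big\|_2\,\big\|N(\varepsilon^{-2})\big\|_2\longrightarrow0.$$

It follows that

$$\sup_{t\le\eta\varepsilon^{-2}}\frac{\mathbb E[N(t)^2]}t\le C\varepsilon m+o(1). \tag{28}$$

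By Lemma 3, the initial phase changes the mean defining $m$ by only $O(1)$. By Lemmas 3 and 7, $\Delta_j^n(1)$ for the empty start is bounded in $L^2$. Lemma 6 and (17) then give

$$\limsup_{n\to\infty}\varepsilon m\le\frac{\mathbb E[\Lambda(\eta)\mid Y(0)=0]}{1-r}.$$

The right side tends to zero as $\eta\downarrow0$, by dominated convergence.

We have $|\sqrt{v_j(t)}-\sqrt{v_{j-1}(t)}|\le(\mathbb E[N(t)^2]/t)^{1/2}$, and $v_{j-1}$ is bounded. Thus (28) makes $v_j-v_{j-1}$ uniformly small on this range as $n\to\infty$ and then $\eta\downarrow0$.

Passing to the limit in (28) also shows that $\omega_j(s)\to0$ as $s\downarrow0$. Since $|\theta_j(s)|\le\sqrt{\omega_j(s)}$, we get $h_j(0+)=0$. This proves (27). The function $h_j$ is continuous with finite limits at zero and infinity, so $v_j$ is bounded as well.

Summing (27) over $j$ proves the first statement of the theorem. The second follows from Lemma 4(2) and (V$_d$). ∎
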